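\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand*{\QEDA}{\hfill\ensuremath{\square}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{Inference for Rank-Rank Regressions\\ When the Tie Rule Is Chosen After Seeing the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With tied data, the slope of a rank-rank regression depends on a parameter $\omega$ that interpolates between smallest and largest ranks. We ask what is lost if $\omega$ is chosen after seeing the data. First, whatever the distribution, the covariates and the way of choosing, an interval of $c$ standard errors has asymptotic noncoverage at most $4e^{-c^2/2}$, and the constant $4$ is best possible. For 95\% coverage, $c=2.94$ suffices and $c=2.85$ does not. Second, we find the exact worst-case size of the test of independence at every level; a nominal 5\% becomes 18.6\%. Third, if $\omega$ may be chosen separately at each tied value, no finite critical value protects confidence intervals, but one does protect the test of independence. Its worst-case size is $\exp\{-c^2/2+(K+o(1))c^{2/3}\}$ for an explicit constant $K$.
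\end{abstract}

\section{Introduction}

Rank-rank regressions are a standard tool for measuring intergenerational mobility \citep{Chetty}. The variables being ranked often have ties: incomes pile up at zero, and schooling takes only a few values. Tied observations can be given the smallest of the ranks they share, the largest, or anything in between. \citet{CW}, henceforth CW, index these rules by $\omega\in[0,1]$ and derive valid standard errors for each fixed $\omega$. They show that the choice can matter a great deal. In their application to education in India, the slope for the 1950 cohort is $0.42$ with smallest ranks and close to one with largest ranks. They see no substantive reason to prefer any one rule, and mention choosing it from the data as one option (their Remark~3).

A parameter that moves the estimate and has no natural value invites a specification search. In this paper, we ask how much damage such a search can do, and how many standard errors a reader must allow to be safe from it. The reader usually has neither the microdata nor a record of the search, so we look for answers that depend on neither.

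First, we show that $2.94$ standard errors give asymptotic coverage of at least 95\% for every distribution and every way of choosing $\omega$. The reason is that the influence function of the slope is, up to a scalar factor, a polynomial of degree four in $\omega$. We also construct regressions in which all four degrees count. As a result, the worst-case noncoverage at $c$ standard errors is asymptotic to $4e^{-c^2/2}$, and the usual 95\% interval can cover less than 65\% of the time.

Second, we solve the problem exactly under perfect mobility, that is, when the two variables are independent. A researcher who reports the most significant $\omega$ can raise the size of a 5\% test to 18.6\% and no further. The smallest critical value that restores the level is $2.54$, to two decimals.

Finally, we allow a separate $\omega$ at each tied value, so that the number of free parameters is unbounded. Confidence intervals then cannot be rescued by any finite critical value. The test of independence can, and we determine its worst-case tail, including the constant in the second-order term of the exponent.

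Our paper contributes to the literature on inference with tied ranks. Besides CW, recent contributions include \citet{PWW}, who treat rank correlations based on mid-ranks, and \citet{WFW}, who carry the parameter $\omega$ over to conditional rank-rank regressions. For ordered categorical data, \citet{GK} stress that tests are sensitive to the scores, and \citet{KSW} compute the range of a two-sample statistic over all monotone scores in a given sample. We are not aware of earlier worst-case results for a data-dependent tie rule.

Our work is also related to simultaneous inference. From \citet{Berk} we take the principle that protection against every selection rule is the same as simultaneous coverage. The upper bound in our first theorem combines the classical tube and level-crossing method \citep{Hotelling,Davies,Naiman} with the link between the length of a curve and the zeros of a random polynomial \citep{EK}. What is new there is the reduction to degree four and the matching construction. The tube bound is not attained under independence, so the second theorem needs a different argument. It differentiates along a deformation of the curve, in the spirit of \citet{Csikos}. The third theorem uses the Wills functional as in \citet{Vitale} and a Gaussian comparison as in \citet{Gordon}.

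\section{Motivation}

\subsection{Rank-Rank Regressions With Ties}

Let $F$ be the distribution of $(X,W,Y)$, where $X$ and $Y$ are scalar and $W$ is a vector of covariates. Write $F_X(x):=P(X\le x)$ and $F_X^-(x):=P(X<x)$. For $\omega\in[0,1]$, the population and sample ranks are
$$
R_X^\omega(x):=\omega F_X(x)+(1-\omega)F_X^-(x),\qquad
\hat R_X^\omega(x):=\omega \hat F_X(x)+(1-\omega)\hat F_X^-(x)+\frac{1-\omega}{n},
$$
and likewise for $Y$. The values $\omega=0,\frac12,1$ give smallest ranks, mid-ranks and largest ranks. Let
$$
\nu_\omega(x,w):=R_X^\omega(x)-w'\gamma_\omega,\qquad \mu_\omega(y,w):=R_Y^\omega(y)-w'\delta_\omega
$$
be the residuals from the linear projections of the two ranks on $W$. We omit the arguments when they are $(X,W)$ and $(Y,W)$. The rank-rank slope is
$$
\rho(\omega):=C(\omega)/D(\omega),\qquad C(\omega):=E[\mu_\omega\nu_\omega],\qquad D(\omega):=E[\nu_\omega^2].
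$$
Its OLS estimator is the sample analog $\hat\rho(\omega)=\hat C(\omega)/\hat D(\omega)$. With $I_\omega(u,v):=\ind\{u<v\}+\omega\ind\{u=v\}$, define
\begin{align*}
A_\omega(x,w,y)&:=\mu_\omega(y,w)\nu_\omega(x,w)+E[I_\omega(y,Y)\nu_\omega]+E[I_\omega(x,X)\mu_\omega],\\
B_\omega(x,w)&:=\nu_\omega(x,w)^2+2E[I_\omega(x,X)\nu_\omega],
\end{align*}
and set $h_\omega:=A_\omega-\rho(\omega)B_\omega$ and $\sigma^2(\omega):=E[h_\omega^2]/D(\omega)^2$. The function $h_\omega$ has mean zero. It is the sum $h_1+h_2+h_3$ of CW, simplified using $E[W\mu_\omega]=E[W\nu_\omega]=0$. Their variance estimator $\hat\sigma^2(\omega)$ is the sample analog of $\sigma^2(\omega)$.

\begin{assumption}\label{as:1}
The observations $(X_i,W_i,Y_i)$, $i=1,\dots,n$, are i.i.d.\ with distribution $F$, $E[\|W\|^4]<\infty$, and $E[WW']$ is nonsingular.
\end{assumption}

\begin{assumption}\label{as:2}
$D(\omega)>0$ and $\sigma(\omega)>0$ for all $\omega\in[0,1]$.
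\end{assumption}

Under these assumptions, Theorem~1 and Lemma~4 of CW state that, for each fixed $\omega$,
\begin{equation}\label{eq:cw}
\sqrt n(\hat\rho(\omega)-\rho(\omega))=\frac1{D(\omega)\sqrt n}\sum_{i=1}^nh_\omega(X_i,W_i,Y_i)+o_P(1),\qquad \hat\sigma(\omega)\to_P\sigma(\omega).
\end{equation}
Hence $t_n(\omega):=\sqrt n(\hat\rho(\omega)-\rho(\omega))/\hat\sigma(\omega)$ is asymptotically standard normal.

\subsection{Invalidity of the Usual Interval After a Search}

Suppose that $W=1$ and that $X$ and $Y$ are independent and nonconstant. Then both assumptions hold for an i.i.d.\ sample, $\rho(\omega)=0$ for all $\omega$, and
\begin{equation}\label{eq:ind}
h_\omega(x,y)=\nu_\omega(x)\mu_\omega(y).
\end{equation}
For example, let each variable take three values with probabilities $0.1$, $0.8$ and $0.1$. The smallest and the largest rank of the same variable then have correlation $209/601$. By \eqref{eq:ind}, $t_n(0)$ and $t_n(1)$ have asymptotic correlation $(209/601)^2\approx0.12$. Switching between these two conventions is almost like drawing a second sample, and the intermediate rules offer further chances.

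In general, the researcher picks $\hat\omega$ in some way and reports $\hat\rho(\hat\omega)\pm c\,\hat\sigma(\hat\omega)/\sqrt n$ as an interval for $\rho(\hat\omega)$, the slope under the reported rule. The interval misses its target if $|t_n(\hat\omega)|>c$. For a given $F$, the largest asymptotic noncoverage over all ways of picking $\hat\omega$ is therefore
$$
\alpha(F,c):=\lim_{n\to\infty}P\Big(\sup_{\omega\in[0,1]}|t_n(\omega)|>c\Big).
$$
We study the supremum of this quantity over $F$. As in CW, the limit in $n$ is taken with $F$ fixed.

\section{A General Theory for Data-Dependent Tie Rules}

\subsection{Universal Critical Values}

Let $d:=4$ if both $X$ and $Y$ have pointmasses, $d:=3$ if only $X$ does, $d:=1$ if only $Y$ does, and $d:=0$ otherwise. The following lemma reduces the problem to one about polynomial curves.

\begin{lemma}\label{lem:limit}
Under Assumptions \ref{as:1} and \ref{as:2}, there is a polynomial map $Q\colon\mathbb R\to\mathbb R^{d+1}$ of degree at most $d$ such that $\ip{Q(\omega)}{Q(\omega')}=D(\omega)D(\omega')E[h_\omega h_{\omega'}]$ for $\omega,\omega'\in[0,1]$. In the uniform norm on $[0,1]$, we have $\hat\sigma\to_P\sigma$ and $t_n\to_D\ip{Z}{Q}/\|Q\|$, where $Z$ is standard normal in $\mathbb R^{d+1}$. For every $c>0$,
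$$
\alpha(F,c)=P\Big(\max_{\omega\in[0,1]}|\ip{Z}{Q(\omega)}|/\|Q(\omega)\|>c\Big).
$$
\end{lemma}

If $d=0$, the search has no effect in the limit. For $d\in\{1,3,4\}$, let $\alpha_d(c)$ be the supremum of $\alpha(F,c)$ over all $F$, with any number of covariates, that satisfy the two assumptions and have this value of $d$.

\begin{theorem}\label{thm:main}
Let $d\in\{1,3,4\}$ and let $Z_0,\dots,Z_d$ be independent standard normal variables. For all $c>0$ and $b\ge c^2$,
\begin{equation}\label{eq:main}
P\Big(\max_{1\le j\le d}(Z_{j-1}^2+Z_j^2)>c^2\Big)\le\alpha_d(c)\le d\,e^{-c^2/2}P(\chi^2_{d+1}\le b-c^2)+P(\chi^2_{d+1}>b).
\end{equation}
In particular, $\alpha_d(c)\le d\,e^{-c^2/2}$, with equality for all $c$ if $d=1$, and
$$
\alpha_d(c)=d\,e^{-c^2/2}\,(1+O(1/c))\qquad\text{as }c\to\infty.
$$
\end{theorem}

The lemma and the theorem are proved in Appendix~\ref{app:main}. Table~\ref{tab:cv} evaluates the bounds. They locate the best universal 95\% critical value to within $0.09$. For comparison, applying Scheff\'e's method to the five coordinates of $Q$ would give $3.33$.

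\begin{table}[t]\centering
\begin{tabular}{lcc}
\toprule
 & worst noncoverage & smallest $c$ giving\\
 & at $c=1.96$ & 95\% coverage\\
\midrule
ties in $Y$ only ($d=1$) & $0.146$ & $2.45$\\
ties in $X$ only ($d=3$) & $[0.29,\,0.33]$ & $[2.76,\,2.83]$\\
ties in both ($d=4$) & $[0.35,\,0.41]$ & $[2.85,\,2.94]$\\
independence, no covariates & $0.186$ & $2.54$\\
\bottomrule
\end{tabular}
\caption{Numerical values of the expressions in Theorems \ref{thm:main} and \ref{thm:ind}. Single entries are exact up to rounding, and intervals are rounded outward. The upper bounds use $b=1.5c^2$ for $d=3$ and $b=1.658c^2$ for $d=4$.}
\label{tab:cv}
\end{table}

\begin{remark}[minimizing the variance]
If $\hat\omega$ converges in probability to a constant, Lemma~\ref{lem:limit} gives $t_n(\hat\omega)\to_DN(0,1)$, and the interval for $\rho(\hat\omega)$ needs no correction. This covers CW's suggestion of minimizing the variance whenever $\sigma$ has a unique minimizer. Theorem~\ref{thm:main} covers it in all other cases.\QEDA
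\end{remark}

\begin{remark}[role of covariates]
The upper bound holds with or without covariates. The distributions behind the lower bound have up to four covariates besides the constant, and rare observations of high leverage. For $W=1$ and unrestricted dependence we do not determine the worst case. It lies between the value in Theorem~\ref{thm:ind} and the upper bound in \eqref{eq:main} for $d=4$.\QEDA
\end{remark}

\subsection{The Exact Worst Case Under Independence}\label{sec:ind}

Let $\alpha_{ind}(c)$ be the supremum of $\alpha(F,c)$ over all $F$ with $W=1$ under which $X$ and $Y$ are independent and nonconstant. Since $\rho\equiv0$, the most damaging choice of $\hat\omega$ is simply the one with the smallest $p$-value. Let $\Phi$ and $\varphi$ be the standard normal cdf and density.

\begin{theorem}\label{thm:ind}
For every $c>0$,
$$
\alpha_{ind}(c)=1-\int_{-c}^c\Big[\Phi\big(\sqrt{c^2-y^2}\big)-\Phi(-c)\Big]^2\varphi(y)\,dy.
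$$
The supremum is approached by variables that take three values each.
\end{theorem}

The theorem has a geometric interpretation. As $\omega$ runs from $0$ to $1$, the standardized rank of $X$ turns through at most a right angle in $L^2$, because smallest and largest ranks are nonnegatively correlated. The same is true for $Y$. In the worst case both turn through a full right angle, one after the other. The standardized influence function then runs along two sides of a spherical octant. This is approached when both variables have a heavy middle category, and their tails are lopsided in opposite directions.

\section{Other Tie Rules}\label{sec:other}

Nothing forces a researcher to treat all ties alike. One might give zero incomes their mid-rank and top-coded incomes their largest rank. In this section, a rule is therefore a pair of functions $\boldsymbol\omega=(\omega_X,\omega_Y)$ with values in $[0,1]$. The rank of $x$ is computed with $\omega_X(x)$, and the rank of $y$ with $\omega_Y(y)$. Thus the rank of $X$ can be any function $r$ with
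\begin{equation}\label{eq:box}
F_X^-(x)\le r(x)\le F_X(x).
\end{equation}
The definitions of $h$, $\sigma$, $\hat\sigma$ and $t_n$ are unchanged, except that $I(u,v)$ uses the parameter attached to $v$.

Let $\mathcal G$ be the class of distributions with $W=1$ under which $X$ and $Y$ each take finitely many values, at least three, and $\sigma(\boldsymbol\omega)>0$ for all $\boldsymbol\omega$. There is no bound on the number of values. For $F\in\mathcal G$, let
$$
\alpha^*(F,c):=\lim_{n\to\infty}P\Big(\sup_{\boldsymbol\omega}|t_n(\boldsymbol\omega)|>c\Big),
$$
and let $\alpha^*_{ind}(c)$ be the supremum of $\alpha^*(F,c)$ over those $F\in\mathcal G$ under which $X$ and $Y$ are independent.

\begin{theorem}\label{thm:all}
(i) For every $c>0$, $\sup_{F\in\mathcal G}\alpha^*(F,c)=1$.

(ii) As $c\to\infty$,
$$
\log\alpha^*_{ind}(c)=-\frac{c^2}2+Kc^{2/3}+O(c^{1/3}\log c),\qquad
K:=2\Big(\frac6\pi\Big)^{1/3}\max_{y>0}\frac{\log(1+y)}{y^{2/3}}\approx1.736.
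$$
\end{theorem}

By part (i), Theorem~\ref{thm:main} has no analog for these rules, even without covariates. By part (ii), the test of independence still has a finite universal critical value at every level. If $z$ is the usual two-sided normal critical value, the smallest universal one is $z+(K+o(1))z^{-1/3}$ as the level tends to zero. At stringent levels, the price of arbitrarily many free parameters thus tends to zero.

\begin{remark}[arbitrary monotone scores]
Part (ii) depends on the constraint \eqref{eq:box}, and monotonicity of the scores would not be enough. If $P(X>x_j)=\epsilon^j$ for $j=1,\dots,k$, the monotone scores $\ind\{X>x_j\}$ become uncorrelated as $\epsilon\to0$. They give $k$ independent test statistics in the limit, for any $k$.\QEDA
\end{remark}

\appendix

\section{Proof of the Main Result}\label{app:main}

The proof uses Lemma~\ref{lem:limit} and one further auxiliary result, both proved at the end of this appendix. We repeatedly use that a positively homogeneous function of degree one of a standard normal vector $Z$ equals a given $c>0$ with probability zero. This holds because $\|Z\|$ is continuously distributed and independent of $Z/\|Z\|$.

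\begin{proof}[Proof of Theorem \ref{thm:main}]
We proceed in four steps.

{\bf Step 1.} We first prove the upper bound. Take $Q$ from Lemma~\ref{lem:limit}. It has no zero in $[0,1]$, so dividing its coordinates by their greatest common divisor does not change $|\ip ZQ|/\|Q\|$ there. After this division $Q$ has no real zero and has some degree $e\le d$. The map $s\mapsto(\cos s)^eQ(\tan s)$ extends to a smooth map on $\mathbb R$ without zeros. Let $\Gamma(s)$ be its normalization to unit length. Then $\Gamma(s+\pi)=\pm\Gamma(s)$, and
$$
\alpha(F,c)\le P(M>c),\qquad M:=\max_s|\ip Z{\Gamma(s)}|.
$$
Put $m:=\min_s|\ip Z{\Gamma(s)}|$, and let $N_a$ be the number of $s\in[0,\pi)$ with $\ip Z{\Gamma(s)}=a$. Almost surely $N_0\le d$, since $N_0$ counts the projective zeros of a nonzero binary form of degree $e$. A continuous periodic function with values on both sides of $c$ equals $c$ at least twice per period. Hence, almost surely,
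\begin{equation}\label{eq:count}
\ind\{M>c\}\le\tfrac12(N_c+N_{-c})+\ind\{m>c\}.
\end{equation}

Let $f$ be the density of $Z$. The area formula gives Rice's formula
$$
E[N_a\ind\{\|Z\|^2\le b\}]=\int_0^\pi\!\!\int_{\Gamma(s)^\perp}|\ip v{\Gamma'(s)}|\,\ind\{a^2+\|v\|^2\le b\}\,f(a\Gamma(s)+v)\,dv\,ds.
$$
Since $f(a\Gamma(s)+v)=e^{-a^2/2}f(v)$, comparison with the case $a=0$ yields
\begin{equation}\label{eq:rice}
E[N_{\pm c}\ind\{\|Z\|^2\le b\}]=e^{-c^2/2}E[N_0\ind\{\|Z\|^2\le b-c^2\}].
\end{equation}

If $m>c$, then $\ip Z{\Gamma(s)}$ has constant sign. Suppose $\ip z{\Gamma(s)}>c$ for all $s$ and let $\tilde z:=z-c\Gamma(0)$. Then $\ip{\tilde z}{\Gamma(s)}>0$ for all $s$, and $\|\tilde z\|^2\le\|z\|^2-c^2$, so that $f(z)\le e^{-c^2/2}f(\tilde z)$. The negative sign is symmetric, and the two translated sets are disjoint. Therefore
\begin{equation}\label{eq:shift}
P(m>c,\ \|Z\|^2\le b)\le e^{-c^2/2}P(N_0=0,\ \|Z\|^2\le b-c^2).
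\end{equation}
As $N_0+\ind\{N_0=0\}\le d$, \eqref{eq:count}--\eqref{eq:shift} give $P(M>c,\|Z\|^2\le b)\le de^{-c^2/2}P(\|Z\|^2\le b-c^2)$. The upper bound follows.

{\bf Step 2.} We now construct a family of attainable limit processes. Use $\theta:=\omega-1/2$ as the parameter and set
$$
(C_0,D_0):=\begin{cases}(0,\ 1)&\text{if }d=1,\\ (\theta/2,\ 1+\theta^2)&\text{if }d=3,\\ (\theta^2/2,\ 1+\theta^2)&\text{if }d=4,\end{cases}\qquad \varrho:=C_0/D_0.
$$
Call a polynomial in $\theta$ \emph{admissible} if it has the form
$$
p=\ell_1(D_0\ell_2-C_0\ell_1)=D_0\,\ell_1(\ell_2-\varrho\,\ell_1),
$$
where $\ell_1$ and $\ell_2$ are affine, $\ell_1$ is constant if $d=1$, and $\ell_2$ is constant if $d=3$. Positive multiples of admissible polynomials are admissible. We claim that if $p_0,\dots,p_d$ are admissible and have no common real zero, then
\begin{equation}\label{eq:attain}
\alpha_d(c)\ge P\bigg(\max_{|\theta|\le1/2}\frac{|\sum_jp_j(\theta)Z_j|}{(\sum_jp_j(\theta)^2)^{1/2}}>c\bigg).
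\end{equation}

Take $X$ and $Y$ independent. A variable that is to have pointmasses takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Otherwise it is uniform on $[0,1]$. With $\pi_X(x):=P(X=x)$ we have $R_X^\omega=R_X^{1/2}+\theta\pi_X$, and likewise for $Y$. Let $V$ be the centered version of
$$
\big(R_X^{1/2}(X),\ \pi_X(X),\ R_Y^{1/2}(Y),\ \pi_Y(Y)\big)',
$$
omitting the $\pi$-coordinate of a continuous variable. Its covariance matrix $S$ is diagonal and nonsingular.

Let $\Omega$ be the identity matrix, except for an entry $1/2$ in the two positions that pair $\pi_X$ with $\pi_Y$ if $d=4$, and $\pi_X$ with $R_Y^{1/2}$ if $d=3$. Fix $\epsilon>0$ so small that $S-\epsilon\Omega$ is positive definite. Let $\zeta$ be an independent centered normal vector with covariance $\Xi:=((\epsilon\Omega)^{-1}-S^{-1})^{-1}$, and let $W$ consist of a constant and $V+\zeta$. The residual from projecting $V$ on $W$ has covariance $(S^{-1}+\Xi^{-1})^{-1}=\epsilon\Omega$. Thus $C=\epsilon C_0$ and $D=\epsilon D_0$. The matrix $S(S+\Xi)^{-1}$ of projection coefficients is nonsingular. Hence, for each $j$, there is a vector $w_j$ such that $-(0,w_j')\gamma_\omega$ and $-(0,w_j')\delta_\omega$ are the functions $\ell_1$ and $\ell_2$ that define $p_j$.

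For large $L$, define $F_L$ as follows. Take disjoint events $\mathcal E_0,\dots,\mathcal E_d$, each of probability $L^{-3}$ and independent of $(X,Y,\zeta)$. On $\mathcal E_j$, replace $V+\zeta$ by $Lw_j$. The ranks do not change, and the second moments of the covariates and ranks change by $O(1/L)$. So $\gamma_\omega$, $\delta_\omega$, $C$ and $D$ converge to their previous values, uniformly in $\omega$. Now $h_\omega$ equals $\nu_\omega(\mu_\omega-\rho(\omega)\nu_\omega)$ plus uniformly bounded terms. Hence $L^{-2}Dh_\omega\to\epsilon p_j(\theta)$ uniformly on $\mathcal E_j$, while outside these events $h_\omega$ has bounded second moment. It follows that, uniformly in $\omega$ and $\omega'$,
$$
L^{-1}D(\omega)D(\omega')E[h_\omega h_{\omega'}]\to\epsilon^2\sum_jp_j(\theta)p_j(\theta').
$$
In particular, $F_L$ satisfies Assumptions \ref{as:1} and \ref{as:2} for large $L$. Lemmas \ref{lem:limit} and \ref{lem:lsc} now give \eqref{eq:attain}.

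{\bf Step 3.} We next prove the lower bound. Let $a:=1/4$ and $\eta>0$. The following table lists admissible polynomials, the orders to which they vanish at $0$ and at $a$, and a weight for each.
$$
\begin{array}{ccllccc}
\toprule
d&j&\ell_1&\ell_2&\text{order at }0&\text{order at }a&\text{weight}\\
\midrule
1&0&1&1&0&0&\eta\\
 &1&1&\theta&1&0&1\\
\midrule
3&0&\varrho(a)-\varrho'(a)(\theta-a)&\varrho(a)^2&0&\ge2&\eta\\
 &1&\theta-a&0&1&2&1\\
 &2&\theta&a\varrho(a)&1&1&\eta\\
 &3&1&0&1&0&\eta^3\\
\midrule
4&0&\theta-a&\theta-a&0&2&\eta^3\\
 &1&\theta&\varrho(a)\theta+a\varrho'(a)(\theta-a)&1&\ge2&\eta\\
 &2&\theta-a&0&2&2&1\\
 &3&\theta&\varrho(a)\theta&2&1&\eta\\
 &4&1&0&2&0&\eta^3\\
\bottomrule
\end{array}
$$
The orders can be read off from $p=D_0\ell_1(\ell_2-\varrho\ell_1)$, using that $0<\varrho(a)<1$ and $\varrho'(a)>0$ for $d=3,4$. In the two rows marked ``$\ge2$'', $\ell_2$ is the tangent of $\varrho\ell_1$ at $a$. For each $d$, the polynomial of weight $1$ has no real zero outside $\{0,a\}$, so there is no common real zero.

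Apply \eqref{eq:attain} to the weighted polynomials. Fix $x\ne0$ and let $\eta\to0$. For $d=4$, consider the four points
$$
\theta=\eta^2x,\qquad \theta=\eta x,\qquad \theta=a+\eta x,\qquad \theta=a+\eta^2x.
$$
At these points the rows $\{0,1\}$, $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$, respectively, are of larger order than all other rows. For $d=3$, the same holds at the last three points with the rows $\{0,1\}$, $\{1,2\}$ and $\{2,3\}$. For $d=1$, use $\theta=\eta x$. In each case, the ratio of the two leading rows tends to a nonzero constant times $x$ or $1/x$. The process in \eqref{eq:attain} therefore tends, up to sign, to a standardized linear combination of the corresponding $Z_{j-1}$ and $Z_j$. The supremum over $x$ of its absolute value is $(Z_{j-1}^2+Z_j^2)^{1/2}$. Lemma~\ref{lem:lsc} gives the lower bound in \eqref{eq:main}.

{\bf Step 4.} Letting $b\to\infty$ gives $\alpha_d(c)\le de^{-c^2/2}$. Each event $\{Z_{j-1}^2+Z_j^2>c^2\}$ has probability $e^{-c^2/2}$, which settles $d=1$. Two nonadjacent events are independent. Two adjacent events both occur with probability at most
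$$
P\big(Z_1^2+\tfrac12(Z_0^2+Z_2^2)>c^2\big)=E\big[\min\{1,e^{Z_1^2-c^2}\}\big]=O(c^{-1}e^{-c^2/2}).
$$
Bonferroni's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
The ranks, $\gamma_\omega$, $\delta_\omega$ and $I_\omega$ are affine in $\omega$. Thus $A_\omega$, $B_\omega$, $C$ and $D$ have degree at most two, and
$$
g_\omega:=D(\omega)h_\omega=D(\omega)A_\omega-C(\omega)B_\omega
$$
has degree at most four. If $Y$ is continuous, then $A_\omega$ and $C$ are affine, so the degree is at most three. If $X$ is continuous, then $A_\omega$ and $C$ are affine and $B_\omega$ and $D$ do not depend on $\omega$, so the degree is at most one. If both are continuous, it is zero. The $d+1$ coefficients of $g_\omega$ have mean zero and a finite covariance matrix $\Sigma$. Put $Q(\omega):=\Sigma^{1/2}(1,\omega,\dots,\omega^d)'$.

The sample ranks are also affine in $\omega$. Hence $\hat D$, $D\hat D(\hat\rho-\rho)=D\hat C-C\hat D$ and $\hat D^4\hat\sigma^2$ are polynomials of degrees at most two, four and eight. By Lagrange interpolation, random polynomials of bounded degree that tend to zero in probability at each point do so uniformly on $[0,1]$. The Glivenko--Cantelli theorem and the law of large numbers give $\hat D(\omega)\to_PD(\omega)$. Together with \eqref{eq:cw}, we obtain, uniformly in $\omega$,
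$$
\hat D\to_PD,\qquad \hat D^4\hat\sigma^2\to_PD^4\sigma^2,\qquad \sqrt n\,D\hat D(\hat\rho-\rho)=\frac1{\sqrt n}\sum_{i=1}^ng_\omega(X_i,W_i,Y_i)+o_P(1).
$$
The functions $D$ and $D^2\sigma=\|Q\|$ are bounded away from zero on $[0,1]$. The claims follow from the central limit theorem for the coefficients of $g_\omega$ and the continuous mapping theorem.
\end{proof}

\begin{lemma}\label{lem:lsc}
Let $T$ be a process with continuous paths on a separable metric space, and let $T_k$ be processes with continuous paths on compact metric spaces. Suppose that for all $s_1,\dots,s_m$ there are indices $s_{1k},\dots,s_{mk}$ such that $(|T_k(s_{ik})|)_{i\le m}\to_D(|T(s_i)|)_{i\le m}$. Then $\liminf_kP(\sup|T_k|>c)\ge P(\sup|T|>c)$.
\end{lemma}

\begin{proof}
By the portmanteau theorem, the left-hand side is at least $P(\max_{i\le m}|T(s_i)|>c)$. Let $\{s_1,\dots,s_m\}$ increase to a countable dense set.
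\end{proof}

\section{Additional Proofs}

\subsection{Proofs for Section \ref{sec:ind}}

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Fix positive multiples $Q_0$ of $e_1$ and $Q_2$ of $e_3$, and numbers $q_1,q_3\ge0$. For $\lambda>0$, put $Q_1:=(q_1,\lambda,q_3)'$ and let $\Gamma_\lambda(\omega)$ be the normalization to unit length of
\begin{equation}\label{eq:conic}
Q(\omega)=(1-\omega)^2Q_0+\omega(1-\omega)Q_1+\omega^2Q_2,\qquad\omega\in[0,1].
\end{equation}
This is an arc from $e_1$ to $e_3$ in the nonnegative octant. Write $M_\lambda(z):=\max_\omega|\ip z{\Gamma_\lambda(\omega)}|$.

\begin{lemma}\label{lem:mono}
If $Z$ is standard normal in $\mathbb R^3$, then $P(M_\lambda(Z)>c)$ is nondecreasing in $\lambda$ for every $c$.
\end{lemma}

\begin{proof}
It suffices to show that $E[G(M_\lambda(Z))]$ is nondecreasing for every smooth $G$ with bounded derivative $G'\ge0$. Fix $\lambda$ and drop it from the notation. Primes on curves denote derivatives in $\omega$.

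Since $Q_0,Q_1,Q_2$ form a basis, $\Gamma$ is injective and $\Gamma'\ne0$. For each $\omega$, define a linear functional $\Lambda_\omega$ by
$$
\Lambda_\omega(Q_0)=-\omega^2,\qquad\Lambda_\omega(Q_1)=2\omega(1-\omega),\qquad\Lambda_\omega(Q_2)=-(1-\omega)^2.
$$
Then $\Lambda_\omega(Q(s))=-(s-\omega)^2$. Let $\mathbf n(\omega)$ be the unit vector representing a positive multiple of $\Lambda_\omega$. The function $s\mapsto\ip{\mathbf n(\omega)}{\Gamma(s)}$ is nonpositive and has a double zero at $\omega$. Thus $\Gamma$, $\Gamma'/\|\Gamma'\|$ and $\mathbf n$ form an orthonormal frame, and
$$
k:=\ip{\mathbf n'}{\Gamma'}/\|\Gamma'\|=-\ip{\mathbf n}{\Gamma''}/\|\Gamma'\|\ge0.
$$
Also, $\lambda\Lambda_\omega(e_2)=\Lambda_\omega(Q_1)-q_1\Lambda_\omega(e_1)-q_3\Lambda_\omega(e_3)\ge0$. So the arc moves outward as $\lambda$ grows:
$$
v:=\ip{\mathbf n}{\partial_\lambda\Gamma}=\omega(1-\omega)\ip{\mathbf n}{e_2}/\|Q\|\ge0.
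$$

The function $M$ is convex, hence differentiable at almost every $z$. At such a $z$, exactly one point $\pm\Gamma(\omega)$ has inner product $M(z)$ with $z$, because every such point is a subgradient. The envelope theorem then gives $\partial_\lambda M(z)=\pm\ip z{\partial_\lambda\Gamma(\omega)}$. This is zero if $\omega\in\{0,1\}$, since the endpoints do not move. If $0<\omega<1$ and the sign is positive, the first-order condition gives $z=m\Gamma(\omega)+\tau\mathbf n(\omega)$ with $(m,\tau)$ in
$$
\mathcal A_\omega:=\{(m,\tau):m>0,\ M(m\Gamma(\omega)+\tau\mathbf n(\omega))=m\},
$$
and then $\partial_\lambda M(z)=\tau v(\omega)$. The map $(\omega,m,\tau)\mapsto z$ has Jacobian $\big|m\|\Gamma'\|+\tau k\big|$. By uniqueness of the maximizer, almost every $z$ has at most one preimage with $(m,\tau)\in\mathcal A_\omega$.

Locally in $\lambda$, $M_\lambda(z)$ is Lipschitz with constant $O(\|z\|)$, so we may differentiate under the expectation. The symmetry $z\mapsto-z$ and the area formula give
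\begin{equation}\label{eq:deriv}
\frac{d}{d\lambda}E[G(M(Z))]=2\int_0^1v(\omega)\iint_{\mathcal A_\omega}G'(m)\,\tau\,\big|m\|\Gamma'\|+\tau k\big|\,\frac{e^{-(m^2+\tau^2)/2}}{(2\pi)^{3/2}}\,dm\,d\tau\,d\omega.
\end{equation}
Let $m,\tau>0$. For every $s$ we have $\ip{\Gamma(\omega)}{\Gamma(s)}\ge0\ge\ip{\mathbf n(\omega)}{\Gamma(s)}$. Therefore
$$
m\le M(m\Gamma(\omega)+\tau\mathbf n(\omega))\le M(m\Gamma(\omega)-\tau\mathbf n(\omega)).
$$
So $(m,-\tau)\in\mathcal A_\omega$ implies $(m,\tau)\in\mathcal A_\omega$. Since $k\ge0$, the Jacobian at $(m,\tau)$ is at least that at $(m,-\tau)$. The inner integral in \eqref{eq:deriv} is thus nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ind}]
Let $\Gamma_\infty$ be the union of the quarter circles from $e_1$ to $e_2$ and from $e_2$ to $e_3$, and let $M_\infty(z):=\max_{u\in\Gamma_\infty}|\ip zu|$. We have $M_\infty(z)\ge|z_2|$. If $z_2=y\in[0,c]$, then $M_\infty(z)\le c$ if and only if $z_1$ and $z_3$ both lie in $[-c,\sqrt{c^2-y^2}]$. The case $y<0$ is symmetric. Hence the expression in the theorem equals $P(M_\infty(Z)>c)$.

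Moreover, $M_\lambda\to M_\infty$ pointwise as $\lambda\to\infty$. Indeed, $\Gamma_\lambda\to e_2$ uniformly on $[\eta,1-\eta]$ for each $\eta>0$. On $[0,\eta]$ the third coordinate of $\Gamma_\lambda$ is $O(\eta)$ uniformly in $\lambda$, and on $[1-\eta,1]$ the first coordinate is. So all limit points of the arcs lie in $\Gamma_\infty$. Conversely, the limits along $\omega=x/\lambda$ and $\omega=1-x/\lambda$, $x\ge0$, are dense in $\Gamma_\infty$.

For the upper bound, let $a_0,a_1$ be the centered versions of $F_X^-(X),F_X(X)$, and define $b_0,b_1$ likewise for $Y$. These are nonzero elements of $L^2$. Nondecreasing functions of the same variable have nonnegative covariance, so $\ip{a_0}{a_1}\ge0$ and $\ip{b_0}{b_1}\ge0$. By \eqref{eq:ind} and Lemma~\ref{lem:limit}, the limit process is indexed by the normalizations of
\begin{equation}\label{eq:tensor}
(sa_0+s'a_1)\otimes(sb_0+s'b_1),\qquad s,s'\ge0,\quad s+s'>0.
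\end{equation}
If $a_0,a_1$ or $b_0,b_1$ are linearly dependent, this set is a great-circle arc of length at most $\pi/2$. It is then congruent to a subset of $\Gamma_\infty$, and the upper bound follows.

Otherwise, replace $(a_1,b_1)$ by $(a_1-\tau a_0,b_1-\tau b_0)$, where
$$
\tau:=\min\{\ip{a_0}{a_1}/\|a_0\|^2,\ \ip{b_0}{b_1}/\|b_0\|^2\}\ge0.
$$
This can only enlarge the set \eqref{eq:tensor}, since the old point $(s,s')$ is the new point $(s+\tau s',s')$. Both inner products remain nonnegative, and one of them is now zero. The vectors
$$
Q_0:=a_0\otimes b_0,\qquad Q_1:=a_0\otimes b_1+a_1\otimes b_0,\qquad Q_2:=a_1\otimes b_1
$$
are linearly independent, $Q_0\perp Q_2$, and $Q_1$ has nonnegative inner products with the other two. In a suitable orthonormal basis of their span, the enlarged set is therefore an arc $\Gamma_\lambda$ of the form \eqref{eq:conic}. By Lemma~\ref{lem:mono},
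$$
\alpha(F,c)\le P(M_\lambda(Z)>c)\le\lim_{\lambda'\to\infty}P(M_{\lambda'}(Z)>c)=P(M_\infty(Z)>c).
$$

For the lower bound, fix $k>0$. Let $X$ take three increasing values with probabilities $\epsilon$, $1-\epsilon-k\epsilon$ and $k\epsilon$, and let $Y$ have these probabilities in reverse order. As $\epsilon\to0$,
$$
\|a_0\|^2\sim\|b_1\|^2\sim k\epsilon,\qquad\|a_1\|^2\sim\|b_0\|^2\sim\epsilon,
$$
while $\ip{a_0}{a_1}$ and $\ip{b_0}{b_1}$ are $O(\epsilon^2)$. The correlation function of the limit process thus converges to that of $\ip Z{\Gamma_\lambda}$ with $Q_0=e_1$, $Q_2=e_3$, $q_1=q_3=0$ and $\lambda^2=k+1/k$. By Lemma~\ref{lem:lsc}, $\alpha_{ind}(c)\ge P(M_\lambda(Z)>c)$. Now let $k\to\infty$.
\end{proof}

\subsection{Proofs for Section \ref{sec:other}}

We first identify the limit. Let $F\in\mathcal G$. Since $X$ takes at least three values, no function satisfying \eqref{eq:box} is constant, and so $D$ is bounded away from zero on the compact set of rules. Thus $\rho$ is a smooth function of $\boldsymbol\omega$ and the cell probabilities. Uniformly in $\boldsymbol\omega$, $\hat\rho$ is the same function of the cell frequencies up to $O_P(1/n)$, and $\hat\sigma\to_P\sigma$. The influence functions of $C$ and $D$ are $A-3C$ and $B-3D$, so that of $\rho$ is $h/D$. By the delta method, $t_n$ converges in the uniform norm to the centered Gaussian process whose covariances are the correlations of the $h_{\boldsymbol\omega}$. As before, $\alpha^*(F,c)$ is the probability that the absolute value of this process exceeds $c$ somewhere.

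For a bounded subset $\mathcal S$ of a Euclidean space and a standard normal vector $\xi$ in that space, define the Wills functional
$$
\mathcal W(\mathcal S):=E\Big[\sup_{v\in\mathcal S}\exp\big(\ip\xi v-\|v\|^2/2\big)\Big].
$$
It is monotone under inclusion and multiplicative over orthogonal products. It does not increase under orthogonal projection, as one sees by moving the expectation over the discarded coordinates inside the supremum. For an interval $\mathcal S$ of length $l$, it equals $(2\pi)^{-1/2}\int e^{-\mathrm{dist}(x,\mathcal S)^2/2}dx=1+l/\sqrt{2\pi}$.

Let $\kappa:=\max_{y>0}y^{-2/3}\log(1+y)$, attained at $y_*$. Let $\mathcal U_X\subset L^2(F_X)$ be the set of standardized ranks $(r-E[r])/\mathrm{sd}(r)$ with $r$ as in \eqref{eq:box}, and define $\mathcal U_Y$ likewise.

\begin{lemma}\label{lem:wills}
Suppose that $X$ takes finitely many values, at least three. For $c\ge2$,
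$$
\log\mathcal W(c\,\mathcal U_X)\le\tfrac12Kc^{2/3}+O(c^{1/3}\log c),
$$
where the implied constant is absolute.
\end{lemma}

\begin{proof}
Let $r_0$ minimize $\mathrm{sd}(r)$ subject to \eqref{eq:box}. Put $s:=\mathrm{sd}(r_0)>0$, $a:=E[r_0]$ and $\eta:=(s^2/c)^{1/3}$. To a value $x_j$ of probability $p_j$, attach the interval $[F_X^-(x_j),F_X(x_j)]$, which has length $p_j$ and contains $r_0(x_j)$. Call $x_j$ large if $p_j>\eta$, and small otherwise.

Suppose that $J$ large intervals lie entirely on one given side of $a$. The $i$-th closest is at distance at least $(i-1)\eta$ from $a$. Hence $\eta^3\sum_{i<J}i^2\le s^2=c\eta^3$, and so $J\le1+(3c)^{1/3}$. There are thus $O(c^{1/3})$ large values in all.

Let $\mathcal I$ be the union of the small intervals and $m$ its length. We have $\int_{\mathcal I}(t-a)^2dt\ge m^3/12$, and every point of a small interval is within $\eta$ of the corresponding value of $r_0$. The triangle inequality in $L^2(\mathcal I)$ gives $s\ge m^{3/2}/\sqrt{12}-\eta\sqrt m$. Consequently,
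\begin{equation}\label{eq:mass}
m\le(12s^2)^{1/3}+\sqrt{12}\,\eta.
\end{equation}

Let $H$ be the span of the constants, the mid-rank $R_X^{1/2}$ and the indicators of the large values. Modulo $H$, an element of $c\,\mathcal U_X$ equals $(c/\mathrm{sd}(r))(r-R_X^{1/2})\ind\{X\text{ is small}\}$. In the orthonormal basis $p_j^{-1/2}\ind\{X=x_j\}$, this function lies in a centered box $\mathcal B$ that has one side of length $cp_j^{3/2}/s$ for each small value. So $c\,\mathcal U_X$ is contained in the product of a cube of side $2c$ in $H$ and the projection of $\mathcal B$ on $H^\perp$. It follows that
\begin{align*}
\log\mathcal W(c\,\mathcal U_X)&\le\dim(H)\log(1+c)+\sum_{j\text{ small}}\log\Big(1+\frac{cp_j^{3/2}}{s\sqrt{2\pi}}\Big)\\
&\le O(c^{1/3}\log c)+\kappa\Big(\frac{c^2}{2\pi s^2}\Big)^{1/3}m.
\end{align*}
By \eqref{eq:mass}, the last term is at most $\kappa(6/\pi)^{1/3}c^{2/3}+O(c^{1/3})$.
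\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
We proceed in three steps.

{\bf Step 1.} We first prove part (i). Let $F_0$ be uniform on the diagonal of $\{1,\dots,k\}^2$, $k\ge3$. Let $F_\epsilon$ be its mixture with the uniform distribution on the whole grid, the latter having weight $\epsilon>0$. For every rule, $h(x,y)$ is $\nu(x)\mu(y)$ plus a function of $x$ plus a function of $y$. Since $\nu$ and $\mu$ are nonconstant, $h$ cannot vanish on the whole grid. So $F_\epsilon\in\mathcal G$.

Consider the rules $\omega_X\equiv1/2$ and $\omega_Y(j)=1/2+\theta_j$. If $P(X=Y=j)=p_j$ with $\sum_jp_j=1$, then
$$
\rho=1+\sum_j\theta_j\frac{p_j^2m_j(p)}{D(p)},\qquad m_j(p):=\sum_{i<j}p_i+\frac{p_j-1}2.
$$
At the uniform $p$, the Jacobian of $p\mapsto(p_j^2m_j(p))_j$ on $\mathbb R^k$ is triangular with diagonal entries $k^{-2}(2j-k-\frac12)\ne0$. Dividing by $D(p)$ and restricting to the simplex each lower the rank by at most one. Thus, in $L^2(F_0)$, the influence function is a linear function of $(\theta_j)$ of rank at least $k-2$. Since $(\theta_j)$ ranges over a neighborhood of zero, the standardized influence functions fill the unit sphere of a space of dimension at least $k-2$. Covariances are continuous in $\epsilon$, so Lemma~\ref{lem:lsc} gives
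$$
\liminf_{\epsilon\to0}\alpha^*(F_\epsilon,c)\ge P(\chi^2_{k-2}>c^2).
$$
The right-hand side tends to one as $k\to\infty$.

{\bf Step 2.} We next prove the upper bound in part (ii). By \eqref{eq:ind}, the limit process under independence is $u'Gv$, $(u,v)\in\mathcal U_X\times\mathcal U_Y$, where $G$ is a matrix of independent standard normal entries in orthonormal coordinates. Put $T:=\max u'Gv$, so that $P(T>c)\le\alpha^*(F,c)\le2P(T>c)$.

Let the scalar $Z$ and the vectors $\xi,\tilde\xi$ be standard normal, independent of each other and of $G$. The processes $u'Gv+Z$ and $\ip\xi u+\ip{\tilde\xi}v$ both have variance two. Their covariances between $(u,v)$ and $(\tilde u,\tilde v)$ differ by $(1-\ip u{\tilde u})(1-\ip v{\tilde v})\ge0$. The inequality of \citet{Slepian} states that, of two centered Gaussian processes with equal variances, the one with larger covariances has a stochastically smaller maximum. Hence
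$$
E[e^{cT}]\,e^{c^2/2}\le e^{c^2}\,\mathcal W(c\,\mathcal U_X)\,\mathcal W(c\,\mathcal U_Y).
$$
Markov's inequality gives $P(T>c)\le e^{-c^2/2}\mathcal W(c\,\mathcal U_X)\mathcal W(c\,\mathcal U_Y)$, and Lemma~\ref{lem:wills} applies.

{\bf Step 3.} Finally, we prove the lower bound in part (ii). Let $X$ and $Y$ be independent and uniform on $k:=\lceil(c\sqrt{6/\pi}/y_*)^{2/3}\rceil$ values. Put $l:=\sqrt3\,k^{-3/2}$ and $y_c:=2cl/\sqrt{2\pi}$. Then $y_c=y_*+O(1/k)$, and
\begin{equation}\label{eq:kyc}
2k\log(1+y_c)=Kc^{2/3}+O(1).
\end{equation}

Identify both $L^2$ spaces with $\mathbb R^k$ through the normalized indicators. Let $u_0$ be the standardized mid-rank, and let $\Pi$ be the projection on the orthogonal complement of $u_0$ and the constants. Since $\mathrm{sd}(R_X^{1/2})\le1/\sqrt{12}$, the function $R_X^{1/2}+\mathrm{sd}(R_X^{1/2})\Delta$ satisfies \eqref{eq:box} for every $\Delta\in[-l,l]^k$. We have $\|\Delta\|\le\sqrt3/k$, and the standardized version of this rank is the normalization of $u_0+\bar\Delta$, where
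$$
\bar\Delta:=\Pi\Delta/(1+\ip{u_0}\Delta).
$$

The variables $Z_0:=u_0'Gu_0$, $\Pi Gu_0$, $\Pi G'u_0$ and $\Pi G\Pi$ are independent. Using additional independent normal variables, extend the middle two to standard normal vectors $\xi_1,\xi_2\in\mathbb R^k$ with $\Pi\xi_1=\Pi Gu_0$ and $\Pi\xi_2=\Pi G'u_0$. For $i=1,2$, let $\Delta_i$ attain
$$
\Psi_i:=\max_{\Delta\in[-l,l]^k}\big\{c\ip{\xi_i}\Delta-c^2\|\Delta\|^2/2\big\},
$$
and put $S_i:=c\ip{\xi_i}{\bar\Delta_i}-c^2\|\bar\Delta_i\|^2/2$. Then
$$
T\ge\frac{Z_0+\ip{\xi_1}{\bar\Delta_1}+\ip{\xi_2}{\bar\Delta_2}+\bar\Delta_1'G\bar\Delta_2}{\{(1+\|\bar\Delta_1\|^2)(1+\|\bar\Delta_2\|^2)\}^{1/2}}.
$$
The denominator is at most $1+(\|\bar\Delta_1\|^2+\|\bar\Delta_2\|^2)/2$. Given $(Z_0,\xi_1,\xi_2)$, the last term of the numerator is nonnegative with probability at least $1/2$. Therefore
\begin{equation}\label{eq:lower}
P(T>c)\ge\tfrac12P\big(Z_0>c-(S_1+S_2)/c\big).
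\end{equation}

Let $\mathcal E_i:=\{\|\xi_i\|\le L\sqrt k,\ \|\xi_i-\Pi\xi_i\|\le L\}$, with a constant $L$ chosen below. On $\mathcal E_i$, both $c\|\xi_i\|\|\Delta_i\|$ and $c^2\|\Delta_i\|^2$ are $O(c^{2/3})$, so $0\le\Psi_i=O(c^{2/3})$. Replacing $\Delta_i$ by $\Pi\Delta_i$ lowers the objective by at most $cL\|\Delta_i\|=O(c^{1/3})$. Dividing by $1+\ip{u_0}{\Delta_i}=1+O(c^{-2/3})$ changes it by $O(1)$. Hence $S_i\ge\Psi_i-O(c^{1/3})$ on $\mathcal E_i$. For $x=O(c^{2/3})$ we have $\log P(Z_0>c-x/c)=-c^2/2+x+O(\log c)$. So \eqref{eq:lower} yields
$$
P(T>c)\ge e^{-c^2/2-O(c^{1/3})}\big(E[e^{\Psi_1}\ind\{\mathcal E_1\}]\big)^2.
$$

Now $E[e^{\Psi_1}]=\mathcal W([-cl,cl]^k)=(1+y_c)^k$. Under the measure tilted by $e^{\Psi_1}$, the coordinates of $\xi_1$ are i.i.d.\ with density proportional to $\exp(-\mathrm{dist}(x,[-cl,cl])^2/2)$. They have mean zero, and their variance is bounded because $cl$ is bounded. Since $\mathrm{Id}-\Pi$ has rank two, Markov's inequality shows that $\mathcal E_1$ has tilted probability at least $1/2$ if $L$ is a large enough absolute constant. Thus $E[e^{\Psi_1}\ind\{\mathcal E_1\}]\ge(1+y_c)^k/2$, and \eqref{eq:kyc} completes the proof.
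\end{proof}

\end{document}
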